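\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\tx}{\tilde x}
\newcommand{\tX}{\tilde X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Near-Optimal Testing of Three-Wise Uniformity\\via Sliced Degree-Three Density Projection}
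\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $\{-1,1\}^n$ is three-wise uniform if any three of its coordinates are independent fair signs. The published bounds on the number of samples needed to test this property, against alternatives at total variation distance $\delta$, are of order $n$ from below and $n^3$ from above. We show that the correct exponent is $4/3$. For small $\delta$ and large $n$, the sample complexity $\sN(n,\delta)$ satisfies
\[
 \frac{n^{4/3-C\delta^{2/3}}}{(C\log n)^{60}}\;\le\;\sN(n,\delta)\;\le\;\frac{Cn^{4/3}\log^6n}{\delta^2},
\]
and a polynomial-time test attains the upper bound. In particular, $4/3$ is the least $a$ for which a bound of the form $f(\delta)\,n^{a+o(1)}$ holds.

Both bounds treat the degree-three projection of the density as a symmetric tensor over $\R^{n+1}$. For the test, we decompose every nonnegative cubic of mean one into $n+1$ slices whose Frobenius norms sum to $O(\log^2n)$ and which obey a common quadratic envelope. A problem with $n^3$ coordinates then becomes $n+1$ problems with $n^2$ coordinates, all whitened by one pilot sample. For the lower bound, we hide the repeated observations from $n^2$ random light atoms among those from heavy antipodal atoms. Pairwise uniformity would ordinarily expose a heavy atom through a variance deficit in the rest of the sample. We construct Gaussian chains that give light and heavy atoms statistically indistinguishable deficits.
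\end{abstract}

\section{Introduction}

A distribution on $n$ bits can be far from uniform while all of its three-dimensional marginals are exactly uniform. Examples include orthogonal arrays of strength three and the small sample spaces used in derandomization, which may have only $2n$ points. The null hypothesis of three-wise uniformity is therefore very large, and its members may be diffuse, atomic, or clustered at many scales.

We ask how many samples are needed to decide whether an unknown distribution is three-wise uniform or $\delta$-far from every three-wise uniform distribution. This is the case $k=3$ of the testing problem studied by \citet{aakmrx} and \citet{oz}. Their work gives an upper bound $O(n^3/\delta^2)$ and a lower bound $\Omega(n/\delta^2)$, and leaves the gap open. Even when the null is restricted to the uniform distribution, the test of \citet{oz} uses more than $n^{3/2}$ samples.

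Our starting point is the change-point method of \citet{zc}. They arrange the coefficients of degree at most three of a density in one symmetric tensor, and they control that tensor through its contractions, which are polynomial chaoses. We use this viewpoint in three steps. First, distance from three-wise uniformity is witnessed by a nonnegative cubic. Second, contracting the tensor of that cubic with random vectors shows that it suffices to examine the data tensor one slice at a time. Third, a pilot sample splits each slice into a part of low variance and a part spanned by the pilot points, and nonnegativity controls the second part. A slice has about $n^2$ coordinates, and the resulting cost is $(n^2)^{2/3}$.

For the lower bound, the two-term cubic deviation bound of \citet{zc} shows that a distribution on $n^2$ random points is far from three-wise uniform. Such a distribution reveals itself through repeated observations. It is natural to mask the repeats by adding about $K\approx n^{4/3}$ heavy atoms in antipodal pairs, but this fails. If $x$ has mass $1/K$ under a pairwise uniform law, the remaining mass must lower the mean of $\langle x,X\rangle^2$ by about $n^2/K$. With $K$ samples that mean can be estimated to within $n/\sqrt K$, so a test can tell whether a repeated point is heavy. Most of our construction is devoted to removing this information.

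\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt,topsep=2pt]
\item \textbf{A slice decomposition for nonnegative cubics.} Theorem~\ref{thm:slice} provides slices of small total norm together with a pointwise envelope. The test needs both properties for the same decomposition.
\item \textbf{A test with exponent $4/3$.} Theorem~\ref{thm:upper} gives a polynomial-time test using $O(n^{4/3}\delta^{-2}\log^6n)$ samples, with no assumption on the distribution.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that for every $\varepsilon>0$ there is a constant $\delta>0$ at which $n^{4/3-\varepsilon}$ samples are necessary. At $\delta=(\log n)^{-3/2}$ the two bounds agree up to logarithmic factors.
\end{enumerate}

\paragraph{Related work.}
Distance to $k$-wise uniformity was related to low-degree biases by \citet{agm}, \citet{aakmrx} and \citet{oz}, and over general product spaces by \citet{rx}. We use the duality argument of \citet{oz}. Our slice bound is a one-sided relative of the mixed-norm inequalities for bounded multilinear forms \citep{bh}, and one step of its proof is the sine transform of \citet{krivine}. The exponent $2/3$ and the masking of light atoms by heavy ones come from closeness testing \citep{bfrsw,valiant,cdvv}. Our pilot step is a matrix analogue of the flattening of \citet{dk}; ridge whitening by an independent sample was used in kernel testing by \citet{hsl}. The lower bound also uses moment matching by Gaussian quadrature, as in \citet{dks}, and a contraction argument in the style of \citet{dobrushin}.

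\section{Three-wise uniformity as a tensor constraint}
\label{sec:tensor}

\subsection{The testing problem}
Let $\mu$ be the uniform measure on $\{-1,1\}^n$, with $n\ge3$. Write $x_S=\prod_{i\in S}x_i$. A distribution $P$ is three-wise uniform exactly when $\E_PX_S=0$ for $1\le|S|\le3$. Let $\dist(P)$ be the total variation distance from $P$ to the set of such distributions. A $\delta$-test accepts with probability at least $2/3$ when $\dist(P)=0$, and rejects with probability at least $2/3$ when $\dist(P)\ge\delta$. Let $\sN(n,\delta)$ be the least number of independent samples for which a $\delta$-test exists.

Put $p=n+1$ and $\ell=\log p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $|u|_A^2=u^\top Au$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Nonnegative cubic witnesses}
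Following \citet{zc}, adjoin a coordinate $x_0=1$ and put $\tx=(1,x)\in\R^p$. The degree-three projection of $P-\mu$ is encoded by the symmetric tensor $(\E_P-\E_\mu)\tX^{\otimes3}$, which vanishes exactly under the null.

Dually, let $q=q_0+q_1+q_2+q_3$ be a multilinear polynomial split into homogeneous parts. There is a unique symmetric tensor $T_q$ with
\begin{equation}
 T_q[u,u,u]=\sum_{k=0}^3u_0^{3-k}q_k(u_1,\ldots,u_n),\qquad u\in\R^p.
 \label{eq:Tq}
\end{equation}
Let $\cQ$ be the set of such polynomials with $q\ge0$ on $\{-1,1\}^n$ and $\E_\mu q=1$.

\begin{proposition}[Witness bound; \citealp{oz}]
\label{prop:dual}
For every $P$,
\[
 \dist(P)\le\sup_{q\in\cQ}(\E_Pq-1)\le e^3\Big\{\sum_{1\le|S|\le3}(\E_PX_S)^2\Big\}^{1/2}.
\]
\end{proposition}

The test of \citet{oz} estimates the right-hand side. We work with the middle expression, which can be much smaller.

\subsection{Slice decomposition}
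A slice of an order-three tensor is a matrix obtained by fixing one of its three indices.

\begin{lemma}[Quadratic envelope]
\label{lem:envelope}
For every $q\in\cQ$ there is $A\succeq0$ with $\tr A\le1$ such that
\[
 |T_q[u,v,w]|\le C(1+|u|_A^2+|v|_A^2+|w|_A^2),\qquad u,v,w\in[-1,1]^p.
\]
\end{lemma}

\begin{lemma}[Pairing with bounded slices]
\label{lem:pairing}
If $q\in\cQ$ and all $3p$ slices of $W\in(\R^p)^{\otimes3}$ have Frobenius norm at most one, then $|\langle T_q,W\rangle|\le C\ell^2$.
\end{lemma}

\begin{theorem}[Slice decomposition]
\label{thm:slice}
For every $q\in\cQ$ there are $p\times p$ matrices $H_0,\ldots,H_n$, and $A\succeq0$ with $\tr A\le1$, such that for all $x\in\{-1,1\}^n$ and $u\in[-1,1]^p$,
\begin{gather}
 q(x)=\sum_{i=0}^nx_i\,\tx^\top H_i\tx,\qquad \sum_{i=0}^n\|H_i\|_\F\le C\ell^2,
 \label{eq:slice-sum}\\
 \Big|\sum_{i=0}^nu_i\,\tx^\top H_i\tx\Big|\le C\ell\,(1+|u|_A^2+|\tx|_A^2).
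 \label{eq:slice-env}
\end{gather}
\end{theorem}

A bound on $\|T_q\|_\F$ alone would give $\sqrt n$ in place of $\ell^2$. The proofs are in Appendix~\ref{app:slice}.

\section{A pilot-whitened slice test}
\label{sec:test}

\subsection{Pilot whitening}
Fix a large constant $C_1$, and then a constant $C_2$ that is large in terms of $C_1$. Set
\begin{equation}
 M=\lceil C_1p^{4/3}\rceil,\qquad \Lambda=\lceil C_1\ell\rceil p^2,\qquad
 \eta=\frac{\delta}{C_1\ell^2},\qquad m=\Big\lceil\frac{C_2\ell M}{\eta^2}\Big\rceil.
 \label{eq:upper-par}
\end{equation}
Let $\phi(x)=\tx\otimes\tx\in\R^{p^2}$. From a pilot sample $X_1,\ldots,X_M$, form
\[
 G=\Lambda I+\sum_{a=1}^M\phi(X_a)\phi(X_a)^\top,\qquad
 \psi(x)=G^{-1/2}\phi(x),\qquad
 \alpha_a(x)=\langle\psi(X_a),\psi(x)\rangle.
\]
The identity $\phi=GG^{-1}\phi$ reads
\begin{equation}
 \phi(x)=\sum_{a=1}^M\alpha_a(x)\phi(X_a)+\Lambda G^{-1/2}\psi(x).
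 \label{eq:split}
\end{equation}
Below, $\E_P$ integrates a fresh observation with the pilot held fixed.

\begin{lemma}[Whitened covariances]
\label{lem:whiten}
For all $x$, $|\alpha(x)|^2\le|\psi(x)|^2\le p^2/\Lambda\le1$. For every $P$, with probability at least $0.99$ over the pilot, both $\E_P\psi\psi^\top$ and $\E_P\alpha\alpha^\top$ have norm at most $2/M$.
\end{lemma}

\subsection{The test and its sample size}
The two parts of \eqref{eq:split} lead to the population quantities
\[
 \Theta=(\E_P-\E_\mu)\,\alpha(X)\tX^\top\in\R^{M\times p},\qquad
 w_i=(\E_P-\E_\mu)\,\tX_{(i)}\psi(X),\quad 0\le i\le n,
\]
where $\tX_{(i)}$ is coordinate $i$ of $\tX$. Every integrand has degree at most three, so these quantities vanish under the null. We estimate them by replacing $\E_P$ with an average over a batch of $m$ fresh samples. The $\mu$-expectations are computed exactly.

\begin{algorithm}[ht]
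\caption{Slice test for three-wise uniformity}
\label{alg:test}
\begin{algorithmic}[1]
\State Draw the pilot. Reject if $\|M^{-1}\sum_a\tX_a\tX_a^\top\|>2$.
\State Compute $\widehat\Theta$ from one batch. Reject if $\max_{a,i}|\widehat\Theta_{ai}|>\eta/M$ or $\|\widehat\Theta\|>\eta/\sqrt M$.
\State For each of $2\lceil C_1\ell\rceil+1$ pairs of new batches, compute $Z_i=\langle\widehat w_i,\widehat w_i'\rangle$ for all $i$. Reject if the median of the values $Z_i$ exceeds $\eta^2/\Lambda$ for some $i$.
\State Otherwise accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
For $0<\delta\le1$, Algorithm~\ref{alg:test} is a $\delta$-test. It uses $O(n^{4/3}\delta^{-2}\log^6n)$ samples and a number of arithmetic operations polynomial in $n$ and $1/\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, inserts \eqref{eq:split} into \eqref{eq:slice-sum}. Line~2 and the envelope control the pilot part, and this requires $m\gtrsim M$. Line~3 and the slice norms control the remainder, and this requires $m\gtrsim p^2/\sqrt M$. The two requirements meet at $M=p^{4/3}$.

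\section{A matching lower bound}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
There are constants $C,\delta_0,n_0>0$ such that, for $n\ge n_0$ and $0<\delta\le\delta_0$,
\[
 \sN(n,\delta)\ge\frac{n^{4/3-C\delta^{2/3}}}{(C\log n)^{60}}.
\]
\end{theorem}

\begin{corollary}[The exponent]
If $\delta_n\to0$ and $\delta_n=n^{-o(1)}$, then $\sN(n,\delta_n)=n^{4/3+o(1)}$. Moreover, no bound $\sN(n,\delta)\le f(\delta)n^a$ with $a<4/3$ holds for all $n$ and $\delta$.
\end{corollary}

The corollary follows at once from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The rest of this section constructs the hard instances. Let $s=\lceil10\log_2n\rceil$, fix an integer $1000\le D\le s$, and put
\begin{equation}
 \sigma=s^{10}n^{40/D},\qquad K=\lfloor n^{4/3}\sigma^{-6}\rfloor,\qquad
 L=\lfloor n^{2/3}\sigma^6\rfloor,\qquad B=2\sqrt D.
 \label{eq:lower-par}
\end{equation}
Throughout, $n$ is large, and all asymptotic estimates are uniform in $D$. In particular $L\le n\le K$ and $KL\le n^2$.

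\subsection{Bounded atoms and Gaussian chains}
Let $\rho$ be the $D$-point Gauss--Hermite quadrature measure for $N(0,1)$. It is symmetric and supported in $[-B,B]$. Its moments through order $2D-1$ are Gaussian, and its higher even moments are at most the Gaussian ones, by the quadrature remainder formula \citep{szego}. For $y\in\R^n$, define the product probability measure
\[
 \rho_y(dx)\propto e^{\langle y,x\rangle}\rho^{\otimes n}(dx).
\]
For small $y$ it serves as a bounded substitute for $N(y,I)$.

Take independent vectors $g_0\sim N(0,I/(\sigma^2-s))$ and $g_1,\ldots,g_s\sim N(0,I)$ in $\R^n$. A \emph{chain} is a copy of $v=(v_1,\ldots,v_s)$, whose \emph{links} are $v_j=g_{j-1}-g_j$. Completing the square gives
\begin{equation}
 \sigma g_0\mid v\sim N(c(v),I),\qquad c(v)=\frac1\sigma\sum_{j=1}^s(s+1-j)v_j.
 \label{eq:handle}
\end{equation}
Given a shift $h$ and an atom $x\sim\rho_{c(v)+h}$, define the \emph{closing vector} $e$ by
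\begin{equation}
 x=h+\sigma(v_1+\cdots+v_s+e).
 \label{eq:closer}
\end{equation}
The links span $c(v)$, and adding $e$ makes them span $x-h$. The vector $e$ plays the role of $g_s$, so it lies at the far end of the chain from $x$.

\subsection{Null and alternative ensembles}
\paragraph{One cluster.}
A cluster has $r=6s^2$ \emph{shared} chains $v^1,\ldots,v^r$ and $2s$ \emph{private} chains $\bar v^1,\ldots,\bar v^{2s}$, all independent. For a \emph{label} $\xi\in\{0,\pm1\}^r$, put $c_\xi=\sum_t\xi_tc(v^t)$. Let $\Xi_k$ be the uniform law on labels with exactly $k$ nonzero entries.

The \emph{light law} draws $\xi\sim\Xi_s$ and then $x\sim\rho_{c_\xi}$. The cluster also has $2s$ \emph{heavy atoms}, drawn once and then fixed. For $i\le2s$, independently draw $\zeta_i\sim\Xi_{s-1}$ and $x^i\sim\rho_{c(\bar v^i)+c_{\zeta_i}}$. Let $e^i$ be the closing vector of $x^i$ for the chain $\bar v^i$ and the shift $c_{\zeta_i}$.

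List all links and closing vectors of the cluster as the columns $V_1,\ldots,V_d$ of a matrix $V$, where $d=(r+2s)s+2s\le7s^3$. Set
\begin{equation}
 \omega=\sigma^{-4},\qquad\theta=\frac1{2s},\qquad\beta=\frac{4s^5}{\sigma^2},\qquad
 \gamma=(s+1)(2d-1)\beta=O(s^{-11}).
 \label{eq:masses}
\end{equation}
By \eqref{eq:handle}, $c_\xi$ is a combination of the columns with coefficients at most $s/\sigma$ in absolute value. By \eqref{eq:closer}, the coefficients of $x^i$ are at most $\sigma$. Using these coefficients,
\begin{equation}
 \tfrac14\E_{\xi}\,c_\xi c_\xi^\top+2\omega\sum_{i}x^i(x^i)^\top=V\Omega V^\top,
 \qquad\max_{a,b}|\Omega_{ab}|\le s^2/\sigma^2,
 \label{eq:Omega}
\end{equation}
where $\Omega$ depends only on $\zeta_1,\ldots,\zeta_{2s}$.

The \emph{cluster law} gives mass $1/4$ to the light law and mass $\omega$ to each point $\pm x^i$. It also has \emph{filler} atoms, with the following total masses split equally between the two signs:
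\[
 \beta-\frac{\Omega_{ab}}{2\theta^2}\ \text{ at }\pm\theta(V_a+V_b),\qquad
 \beta+\frac{\Omega_{ab}}{2\theta^2}\ \text{ at }\pm\theta(V_a-V_b),\qquad
 \beta-\frac{\Omega_{aa}}{\theta^2}\ \text{ at }\pm\theta V_a.
\]
The first two families range over $a<b$ and the third over all $a$. Each of these masses lies in $[\beta(1-1/s),\beta(1+1/s)]$. The remaining mass, which is $3/4-O(s^{-9})$, is placed at the origin. Adding the second moment of the fillers to \eqref{eq:Omega} gives exactly
\begin{equation}
 \theta^2(2d-1)\beta\,VV^\top=\frac{\theta^2\gamma}{s+1}VV^\top.
 \label{eq:cluster-moment}
\end{equation}

\paragraph{The full distributions.}
Take $K$ independent clusters. Write $[\Sigma]=\Sigma$ if $\Sigma\succeq I/2$, and $[\Sigma]=I$ otherwise. Define
\[
 \Sigma_j=\Big[I-\frac\gamma K\sum_vv_jv_j^\top\Big]\quad(1\le j\le s),\qquad
 \Sigma_{s+1}=\Big[I-\frac\gamma K\sum_eee^\top\Big],
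\]
where the sums run over all chains and all closing vectors of all clusters. The \emph{background laws} are $N(0,\theta^2\Sigma_j)$. Their variance deficits cancel \eqref{eq:cluster-moment}.

Let $Q_0$ give weight $1/(2K)$ to each cluster law and weight $1/(2s+2)$ to each background law. Obtain $Q_1$ by replacing each light law with the empirical law of a list of $L$ independent draws from it, leaving everything else unchanged. Finally, round $y\in\R^n$ to independent signs whose means are $y_i/B$ clipped to $[-1,1]$. This turns $Q_0,Q_1$ into random distributions $P_0,P_1$ on $\{-1,1\}^n$.

\begin{proposition}[Separation]
\label{prop:sep}
There is an absolute constant $c_0>0$ such that, with probability $1-o(1)$, $\dist(P_0)\le n^{-10}$ and $\dist(P_1)\ge c_0D^{-3/2}$.
\end{proposition}

\subsection{Indistinguishability}
The next lemma says that an atom and the background observations do not reveal which of two chains was closed.

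\begin{lemma}[Exchange of closing vectors]
\label{lem:swap}
Fix matrices $\frac34I\preceq\Gamma_j\preceq I$ for $j\le s$, and vectors $h,h'$ with $\|h\|_\infty,\|h'\|_\infty\le s^4/\sigma$. Let $v,v'$ be independent chains. Independently draw $x\sim\rho_{c(v)+h}$ and $x'\sim\rho_{c(v')+h'}$, with closing vectors $e,e'$. Given these variables, let $Y$ consist of $K$ independent draws from each law
\[
 N\Big(0,\big[\Gamma_j-\tfrac\gamma K(v_jv_j^\top+v_j'v_j'^\top)\big]\Big),\qquad j\le s.
\]
Then the laws of $(x,Y,e)$ and $(x,Y,e')$ are within $n^{-8}$ in total variation.
\end{lemma}

\begin{proposition}[Indistinguishability]
\label{prop:tv}
The law of $K$ samples from $P_0$ and the law of $K$ samples from $P_1$, each averaged over the construction, are within $o(1)$ in total variation.
\end{proposition}

The proof in Appendix~\ref{app:tv} has three steps.
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt]
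\item \textbf{A repeated light atom has an unused chain.} Its label involves $s$ shared chains. Except with probability $2^{-s}$, one of them appears nowhere else in the cluster's observations or heavy labels.
\item \textbf{The repeat can be replaced by a heavy repeat.} Lemma~\ref{lem:swap} transfers the closing vector of an unobserved heavy atom to that chain.
\item \textbf{The additional heavy repeats are too few to notice.} They change the likelihood of each cluster by a relative amount $O(s^3\sigma^8/L)$, and $K$ times the square of this amount tends to zero.
\end{enumerate}

\section{Discussion and limitations}

The exponent $4/3$ combines two effects. Nonnegativity lowers the relevant dimension of the degree-three projection from $n^3$ to $n^2$. The composite null then raises the cost from the square root of that dimension to its power $2/3$.

For a fixed small $\delta$, our bounds place the exponent in $[4/3-C\delta^{2/3},\,4/3]$, and we do not know whether it equals $4/3$ there. The loss arises because a measure on $[-B,B]$ can match only $O(B^2)$ Gaussian moments. We also do not determine the dependence on $\delta$ when $\delta$ is polynomially small in $n$. The logarithmic factors and constants are not optimized. Both arguments are specific to order three: the test uses an envelope that is a single quadratic form, and the lower bound needs to correct only second moments after symmetrization.

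\appendix

\section{Standard inequalities}

We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em,itemsep=2pt]
\item \emph{Matrix Chernoff and Bernstein} \citep{tropp}. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\E Y=I$. Then $\Pp(\lambda_{\min}(Y)\le1/2)\le ke^{-1/(8R)}$ and $\Pp(\|Y\|\ge2)\le ke^{-1/(3R)}$. Next, let a random $k_1\times k_2$ matrix $Z$ satisfy $\|Z\|\le R$ and $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le\nu$. The average of $m$ independent copies is within $C(\sqrt{\nu t/m}+Rt/m)$ of $\E Z$ with probability at least $1-(k_1+k_2)e^{-t}$.
\item \emph{Polynomial chaos} \citep{aw,kc}. Consider a homogeneous multilinear polynomial of degree $k\le3$ in independent centered variables of sub-Gaussian norm $O(1)$. For $t\ge2$, its $L^t$ norm is at most $Ct^{k/2}$ times the Euclidean norm of its coefficients. If $Y_1,\ldots,Y_N$ are independent and centered, with $\|Y_i\|_{L^t}\le\nu t^{3/2}$ for all $t\ge2$, then
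\[
 \Pp\Big(\Big|\sum_iY_i\Big|>C\nu(\sqrt{Nt}+t^{3/2})\Big)\le2e^{-t},\qquad t\ge1.
\]
\item \emph{Sub-Gaussian matrices} \citep[Theorem 4.4.5]{vershynin}. If $K\ge n$, an $n\times K$ matrix with independent centered entries of sub-Gaussian norm $O(1)$ has norm at most $C\sqrt K$ with probability at least $1-2e^{-K}$.
\item \emph{Poincar\'e inequality} \citep{bl}. Under a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/2$, every Lipschitz function $F$ satisfies $\Var F\le2\Lip(F)^2$.
\end{enumerate}

\section{Proofs for the slice decomposition}
\label{app:slice}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
We recall the argument of \citet{oz}. Let $w>\sup_{q\in\cQ}(\E_Pq-1)\ge0$. We claim that some distribution $P'$ has $\E_{P'}X_S=-\E_PX_S/w$ for $1\le|S|\le3$. Otherwise, separation gives a nonzero polynomial $f$ of degree at most three with $\E_\mu f=0$ and $\min f>-\E_Pf/w$. Scale it so that $\min f=-1$. Then $1+f\in\cQ$ and $\E_Pf>w$, a contradiction.

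The mixture $(P+wP')/(1+w)$ is three-wise uniform and within $w$ of $P$. The second inequality follows from Cauchy--Schwarz and the hypercontractive bound $\|q\|_{L^2(\mu)}\le e^3$ for $q\in\cQ$ \citep[Lemma 2.1]{oz}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
By multilinearity, $q\ge0$ on $[-1,1]^n$. Evaluating at $x$ and $-x$ gives
\begin{equation}
 |q_1(x)+q_3(x)|\le1+q_2(x).
 \label{eq:odd-even}
\end{equation}
Write $q_2(x)=x^\top Qx$, with $Q$ symmetric and zero on the diagonal. Let $N$ be symmetric with zero diagonal and $\|N\|\le1/2$. The $k$th entrywise power of $N$ has norm at most $\|N\|^k$, so the matrix $(\sin N_{ij})$ has norm at most $\sinh(1/2)<1$. Hence $I+(\sin N_{ij})$ is a correlation matrix. The signs of a Gaussian vector with this covariance satisfy $\E x_ix_j=2N_{ij}/\pi$ for $i\ne j$. Thus \eqref{eq:odd-even} gives $1+2\langle Q,N\rangle/\pi\ge0$.

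Take $N$ to be $-1/4$ times the off-diagonal part of the spectral sign of $Q$. This yields $\|Q\|_*\le2\pi$. Let $A=(Q^2)^{1/2}/(2\pi)$, padded with a zero row and column, so that $|q_2(x)|\le2\pi|x|_A^2$. Applying \eqref{eq:odd-even} at $x$ and $x/2$ bounds both $|q_1(x)|$ and $|q_3(x)|$ by $C(1+|x|_A^2)$. By \eqref{eq:Tq}, $|T_q[u,u,u]|\le C(1+|u|_A^2)$ on $[-1,1]^p$. The lemma follows from polarization:
\[
 T_q[u,v,w]=\frac{27}{48}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,T_q[y_\epsilon,y_\epsilon,y_\epsilon],
 \qquad y_\epsilon=\frac{\epsilon_1u+\epsilon_2v+\epsilon_3w}3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairing}]
For $k=1,2,3$, let $N_k$ be the Gram matrix of the slices of $W$ in mode $k$. Its diagonal entries are at most one, so $\|N_k\|\le p$. Let $\Pi^k_j$ be the spectral projection of $I+N_k$ onto $[4^j,4^{j+1})$. Only $O(\ell)$ levels $j\ge0$ occur. Since $4^j\Pi^k_{\ge j}\preceq I+N_k$, the diagonal entries of $4^j\Pi^k_{\ge j}$ and of $4^j\Pi^k_{>j}$ are at most two.

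Sorting triples of levels by the first mode that attains their minimum gives
\[
 W=\sum_j\big(\Pi^1_j\otimes\Pi^2_{\ge j}\otimes\Pi^3_{\ge j}
 +\Pi^1_{>j}\otimes\Pi^2_j\otimes\Pi^3_{\ge j}
 +\Pi^1_{>j}\otimes\Pi^2_{>j}\otimes\Pi^3_j\big)W.
\]
We treat $W_j=(\Pi^1_j\otimes\Pi^2_{\ge j}\otimes\Pi^3_{\ge j})W$. The other two terms are handled in the same way after permuting the modes. For independent standard Gaussian vectors $g,g'$, put
\[
 u=W_j[\cdot,g,g'],\qquad v=2^j\Pi^2_{\ge j}g,\qquad w=2^j\Pi^3_{\ge j}g'.
\]
Then $\E\,u\otimes v\otimes w=4^jW_j$ and $\E uu^\top\preceq\Pi^1_jN_1\Pi^1_j$. The last matrix is dominated by both $N_1$ and $4^{j+1}I$. In particular, all coordinates of $u,v,w$ have variance at most two. By (F2) with $t$ of order $\ell$, the variable
\[
 R=\max\{1,\|u\|_\infty,\|v\|_\infty^2,\|w\|_\infty^2\}
\]
satisfies $\E R^2\le C\ell^2$. Lemma~\ref{lem:envelope}, applied to $(u/R,v/\sqrt R,w/\sqrt R)$, gives
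\[
 |T_q[u,v,w]|\le C\big(R^2+|u|_A^2+R|v|_A^2+R|w|_A^2\big).
\]
Here $\E|u|_A^2\le4^{j+1}$, and $\E|v|_A^4$ and $\E|w|_A^4$ are at most $3\cdot16^j$. Taking expectations and using Cauchy--Schwarz yields $|\langle T_q,W_j\rangle|\le C(4^{-j}\ell^2+\ell)$. Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
Write $T=T_q$. The dual of a maximum of norms is the infimal convolution of their duals. Lemma~\ref{lem:pairing} therefore gives $T=T^1+T^2+T^3$ with
\[
 \sum_{k=1}^3\sum_{i=0}^n\|T^k_i\|_\F\le R:=C\ell^2,
\]
where $T^k_i$ is slice $i$ of $T^k$ in mode $k$. These summands need not satisfy the envelope, so we replace them by coordinate restrictions of $T$.

Let $\lambda_i$ be the least number of the form $2^jR/p$, with $j\ge0$ an integer, that is at least $\sum_k\|T^k_i\|_\F$. These weights take $O(\ell)$ values, their sum is at most $3R$, and
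\begin{equation}
 \sum_{a,b,c}\frac{T_{abc}^2}{\max(\lambda_a,\lambda_b,\lambda_c)}
 \le3\sum_{k,i}\frac{\|T^k_i\|_\F^2}{\lambda_i}\le3R.
 \label{eq:weighted}
\end{equation}
Let $\Delta_j$ be the projection onto the coordinates with $\lambda_i=2^jR/p$. Define a tensor $H$, with first-mode slices $H_i$, by
\[
 H[u,v,w]=\sum_j\big(T[\Delta_ju,\Delta_{\le j}v,\Delta_{\le j}w]
 +T[\Delta_ju,\Delta_{\le j}v,\Delta_{<j}w]
 +T[\Delta_ju,\Delta_{<j}v,\Delta_{<j}w]\big).
\]
Since $T$ is symmetric, the sum telescopes when $u=v=w$. Hence $H[\tx,\tx,\tx]=q(x)$. Also $|H_{abc}|\le3|T_{abc}|$, and $H_{abc}=0$ unless $\lambda_a\ge\max(\lambda_b,\lambda_c)$. By \eqref{eq:weighted},
\[
 \sum_i\|H_i\|_\F\le\Big(\sum_i\lambda_i\Big)^{1/2}\Big(\sum_i\|H_i\|_\F^2/\lambda_i\Big)^{1/2}\le9R.
\]
Coordinate projections preserve $[-1,1]^p$, so Lemma~\ref{lem:envelope} applies to every term of $H[u,\tx,\tx]$. If $A_0$ is the matrix in that lemma, then
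\[
 |H[u,\tx,\tx]|\le C(\ell+|u|_{A_1}^2+|\tx|_{A_1}^2),\qquad
 A_1=\sum_j(\Delta_jA_0\Delta_j+\Delta_{\le j}A_0\Delta_{\le j}).
\]
Since $\tr A_1\le C\ell$, rescaling $A_1$ proves \eqref{eq:slice-env}.
\end{proof}

\section{Proof of the upper bound}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:whiten}]
We have $|\phi(x)|^2=p^2$ and $G\succeq\Lambda I$, so $|\psi|^2\le p^2/\Lambda$. Since $\sum_a\psi(X_a)\psi(X_a)^\top\preceq I$, the vector $\alpha(x)$ is the image of $\psi(x)$ under a linear contraction. It remains to bound $\E_P\psi\psi^\top$.

Let $\bar G=\Lambda I+M\E_P\phi\phi^\top$. Split $\Lambda I$ into $\Lambda/p^2$ equal deterministic summands. Then $\bar G^{-1/2}G\bar G^{-1/2}$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $p^2/\Lambda$. By (F1), $G\succeq\bar G/2\succeq(M/2)\E_P\phi\phi^\top$ except with probability $p^2e^{-C_1\ell/8}\le0.01$.
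\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sample count follows from \eqref{eq:upper-par}. All computations involve matrices of polynomial size.

\paragraph{Step 1: the pilot check.}
Under the null, $\E_P\tX\tX^\top=I$. Since $|\tX|^2=p$, (F1) shows that line~1 rejects with probability at most $pe^{-M/(3p)}\le0.01$. Suppose instead that $\|\E_P\tX\tX^\top\|>4$. Apply the lower-tail bound of (F1) to the scalar $\langle u,\tX\rangle^2$, where $u$ is a top unit eigenvector. It shows that line~1 rejects with probability at least $0.99$. We may therefore assume $\|\E_P\tX\tX^\top\|\le4$. Condition on a pilot for which Lemma~\ref{lem:whiten} holds.

\paragraph{Step 2: estimation of $\Theta$.}
Each entry of $Z=\alpha(X)\tX^\top$ is bounded by one and has second moment at most $2/M$. Moreover, $\|Z\|\le\sqrt p$, $\|\E ZZ^\top\|\le2p/M\le2$ and $\|\E Z^\top Z\|\le4$. Apply Bernstein's inequality to each entry and to the whole matrix. For large $C_2$, with probability at least $0.99$,
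\begin{equation}
 \max_{a,i}|\widehat\Theta_{ai}-\Theta_{ai}|\le\eta/M,\qquad
 \|\widehat\Theta-\Theta\|\le\eta/\sqrt M.
 \label{eq:Theta-error}
\end{equation}

\paragraph{Step 3: estimation of $|w_i|^2$.}
Put $\tau=\eta^2/\Lambda$. The covariance $\Gamma$ of $\tX_{(i)}\psi(X)$ is dominated by $\E_P\psi\psi^\top$, so $\|\Gamma\|\le2/M$ and $\tr\Gamma\le p^2/\Lambda$. The two batches are independent. Hence $\E Z_i=|w_i|^2$ and
\[
 \Var Z_i=\frac{2w_i^\top\Gamma w_i}{m}+\frac{\|\Gamma\|_\F^2}{m^2}
 \le\frac{4|w_i|^2}{Mm}+\frac{2p^2}{\Lambda Mm^2}
 \le10^{-3}(\tau|w_i|^2+\tau^2).
\]
The last inequality uses \eqref{eq:upper-par}, and in particular $M^3\ge p^4$. By Chebyshev's inequality, $\big|Z_i-|w_i|^2\big|\le(|w_i|^2+\tau)/4$ with probability at least $0.98$. By Hoeffding's inequality and a union bound, all $p$ medians satisfy the same bound with probability at least $0.99$.

\paragraph{Step 4: correctness.}
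Assume the events of Steps 2 and 3. Under the null, $\Theta=0$ and $w_i=0$, so lines 2 and 3 do not reject. Conversely, if the test accepts, then
\[
 \max_{a,i}|\Theta_{ai}|\le2\eta/M,\qquad\|\Theta\|\le2\eta/\sqrt M,\qquad\max_i|w_i|^2\le2\tau.
\]
Let $q\in\cQ$, and take $H_i$ and $A$ from Theorem~\ref{thm:slice}. By \eqref{eq:slice-sum} and \eqref{eq:split},
\begin{equation}
 \E_Pq-1=\sum_{a=1}^M\sum_{i=0}^n\Theta_{ai}\,\tX_a^\top H_i\tX_a
 +\sum_{i=0}^n\langle H_i,\Lambda G^{-1/2}w_i\rangle.
 \label{eq:two-parts}
\end{equation}
Since $|\Lambda G^{-1/2}w_i|\le\sqrt\Lambda|w_i|\le\sqrt2\eta$, the second sum is at most $C\ell^2\eta$.

Let $u_a$ be row $a$ of $M\Theta/(2\eta)$. Then $u_a\in[-1,1]^p$ and $\sum_a|u_a|_A^2\le\|M\Theta/(2\eta)\|^2\le M$. Line~1 gives $\sum_a|\tX_a|_A^2\le2M$. By \eqref{eq:slice-env}, the first sum in \eqref{eq:two-parts} is at most $(2\eta/M)\cdot C\ell\cdot4M$. Proposition~\ref{prop:dual} now gives $\dist(P)\le C\ell^2\eta$, with $C$ independent of $C_1$. This is less than $\delta$ when $C_1$ is large. The failure probabilities sum to less than $1/3$.
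\end{proof}

\section{Separation of the two ensembles}
\label{app:sep}

\subsection{Preliminary estimates}
Let $\mathsf Z(y)=\int e^{yx}\rho(dx)$ for real $y$. Comparing power series gives, for $|y|\le1$,
\[
 |\mathsf Z(y)-e^{y^2/2}|\le|y|^{2D},\qquad|\mathsf Z'(y)-ye^{y^2/2}|\le|y|^{2D-1}.
\]
Since $\sigma^{D/2}\ge n^{20}$, it follows that
\begin{equation}
 \mathsf Z(y)=e^{y^2/2}(1+O(n^{-20})),\qquad
 \mathsf Z'(y)/\mathsf Z(y)=y+O(n^{-20}),\qquad|y|\le\sigma^{-1/2}.
 \label{eq:tilt}
\end{equation}
In this range the tilted density with respect to $\rho$ is $1+o(1)$, because $B\sigma^{-1/2}\to0$. The tilted law therefore has variance at least $1/2$ and sub-Gaussian norm $O(1)$.

Fix all heavy labels. For $a\le d$, form the $n\times K$ matrix whose columns are the vectors $V_a$ of the $K$ clusters. Its entries are independent, because the construction acts independently on coordinates and on clusters. They are symmetric. They have sub-Gaussian norm $O(1)$; for closing vectors this follows from \eqref{eq:closer} and $v_1+\cdots+v_s=g_0-g_s$.

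Let $\cG$ be the event that these $d$ matrices have norm at most $C\sqrt K$ and entries at most $s$ in absolute value. By (F3) and a union bound, $\Pp(\cG^c)\le n^{-10}$, whatever the labels. On $\cG$, each matrix subtracted from $I$ in the definition of $\Sigma_j$ has norm $O(\gamma d)=o(1)$, so the brackets have no effect. The entry bound and \eqref{eq:handle} also give
\begin{equation}
 \|c(v)\|_\infty\le s^3/\sigma,\qquad\|c_\xi\|_\infty\le s^4/\sigma\le\tfrac12\sigma^{-1/2}
 \label{eq:small-c}
\end{equation}
for every chain and every label with at most $s$ nonzero entries.

\subsection{Distances from the null}
\begin{proof}[Proof of Proposition~\ref{prop:sep}]
The law $Q_0$ is symmetric, so the biases of $P_0$ of orders one and three vanish. On $\cG$, \eqref{eq:tilt} shows that the second moment of a light law agrees with $\E c_\xi c_\xi^\top$ off the diagonal, up to $O(n^{-20})$ in each entry. The backgrounds cancel \eqref{eq:cluster-moment}. Hence $Q_0$ has off-diagonal second moments $O(n^{-20})$. Clipping affects only background coordinates that exceed $2s$ standard deviations, and it changes these moments by $O(e^{-s^2/2})$. Proposition~\ref{prop:dual} gives $\dist(P_0)\le n^{-10}$.

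For $P_1$, condition on chains satisfying \eqref{eq:small-c}. Let $y^1,\ldots,y^N$ be all the listed light atoms, where $N=KL\le n^2$. Let $\mathcal F$ record their labels, and put $z^a=y^a-\E[y^a\mid\mathcal F]$. Given $\mathcal F$, the variables $z^a_i$ are independent and centered, with variance at least $1/2$ and sub-Gaussian norm $O(1)$. For $|S|=3$, set
\[
 A_S=\sum_az^a_S,\qquad A_S'=\sum_ay^a_S,\qquad f(x)=\sum_{|S|=3}A_Sx_S.
\]
For each fixed $x\in\{-1,1\}^n$, the value $f(x)$ is conditionally a sum of $N$ independent cubic chaoses. By (F2) with $t=2n$ and a union bound, with probability $1-o(1)$,
\begin{equation}
 \max_x|f(x)|\le Cn^{3/2}\big(\sqrt{Nn}+n^{3/2}\big)\le Cn^3.
 \label{eq:two-term}
\end{equation}
This is the two-term estimate of \citet{zc}, with the cube in place of a net.

Apart from its light part, which has mass $1/8$ and is never clipped, $Q_1$ is symmetric. Therefore
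\[
 \E_{P_1}f=\frac{R}{8B^3N},\qquad R=\sum_{|S|=3}A_SA_S'.
\]
We have $\E[A_SA_S'\mid\mathcal F]=\sum_a\prod_{i\in S}\Var(z^a_i\mid\mathcal F)\ge N/8$. Given $\mathcal F$, the summands of $R$ indexed by disjoint sets are independent, and $\|A_S\|_{L^4}\le C\sqrt N$. Without conditioning on $\mathcal F$, the vectors $y^a$ are independent and symmetric, so $\|A_S'\|_{L^4}\le C\sqrt N$ as well. There are $O(n^5)$ intersecting pairs of triples, whence $\E\Var(R\mid\mathcal F)\le Cn^5N^2$.

By Chebyshev's inequality, $R\ge cn^3N$ with probability $1-O(1/n)$. Every three-wise uniform law gives $f$ mean zero. Together with \eqref{eq:two-term}, this yields
\[
 \dist(P_1)\ge\frac{\E_{P_1}f}{2\max_x|f(x)|}\ge cB^{-3}.\qedhere
\]
\end{proof}

\section{Proof of the exchange lemma}
\label{app:swap}

\subsection{Contraction along a chain}
\begin{lemma}[Forgetting the starting point]
\label{lem:contract}
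Let $U_1,\ldots,U_s$ be smooth compactly supported functions on $\R^k$ with $\|\nabla^2U_j\|\le\kappa\le1/8$. For $w_0\in\R^k$, let $\pi_{w_0}$ be the law of $(w_1,\ldots,w_s)$ with density proportional to
\[
 \exp\Big\{\sum_{j=1}^s\big(U_j(w_{j-1}-w_j)-|w_j|^2/2\big)\Big\}.
\]
For every measurable $F:\R^k\to[0,1]$, the map $w_0\mapsto\E_{\pi_{w_0}}F(w_s)$ is $(2\kappa)^s$-Lipschitz.
\end{lemma}
\begin{proof}
Put $f_s=0$ and
\[
 f_{j-1}(w)=\log\int\exp\{U_j(w-w')+f_j(w')-|w'|^2/2\}\,dw'.
\]
The sequence $(w_j)$ is Markov, and its $j$th transition density is proportional to this integrand. Suppose $\|\nabla^2f_j\|\le2\kappa$. Since $1-3\kappa\ge1/2$, (F4) applies to the transition law. Differentiating under the integral gives
\[
 \nabla^2f_{j-1}(w)=\E\,\nabla^2U_j(w-w')+\Cov\big(\nabla U_j(w-w')\big),
\]
which has norm at most $\kappa+2\kappa^2\le2\kappa$. By backward induction, (F4) applies to every transition.

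Let $F_j(w)=\E[F(w_s)\mid w_j=w]$. For a unit vector $u$,
\[
 \partial_uF_{j-1}(w)=\Cov\big(F_j(w'),\,\partial_uU_j(w-w')\big).
\]
The second argument has variance at most $2\kappa^2$. Since $0\le F_s\le1$, we get $\Lip(F_{s-1})\le2\kappa$. For $j<s$, (F4) gives $\Lip(F_{j-1})\le2\kappa\Lip(F_j)$.
\end{proof}

\subsection{Application to the background sample}
\begin{proof}[Proof of Lemma~\ref{lem:swap}]
We first identify the law of a chain given its atom, and then condition on $Y$.

\paragraph{Step 1: the chain given its atom.}
Let $\mathsf p$ be the density of a chain and $\varphi$ the standard Gaussian density on $\R^n$. With respect to $dv\,\rho^{\otimes n}(dx)$, consider the finite measure with density
\begin{equation}
 \mathsf p(v)\exp\{\langle c(v)+h,x\rangle-|c(v)+h|^2/2\}
 =\frac{\mathsf p(v)\,\varphi(x-h-c(v))}{\varphi(x)}.
 \label{eq:surrogate}
\end{equation}
By \eqref{eq:handle}, the numerator is the joint density of $(v,\sigma g_0)$ at $(v,x-h)$. Under \eqref{eq:surrogate}, the conditional law of $v$ given $x$ is therefore that of a chain started at $g_0=(x-h)/\sigma$, with $g_1,\ldots,g_s$ independent and standard Gaussian. Here $\|g_0\|_\infty\le1$, and $e=g_s$ by \eqref{eq:closer}.

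Consider the set where all entries of $v$ are at most $s$ in absolute value. Both the law of $(v,x)$ and the measure \eqref{eq:surrogate} put all but an $n^{-10}$ fraction of their mass on this set. There, $\|c(v)+h\|_\infty\le\sigma^{-1/2}$, so \eqref{eq:tilt} shows that their density ratio is $1+O(n^{-19})$. At a cost $O(n^{-10})$ in total variation, we may replace the law of $(v,x)$ by the normalization of \eqref{eq:surrogate}. We do the same for $(v',x')$.

Now condition on $x$ and $x'$, and write $w_j=(g_j,g_j')\in\R^{2n}$. The vector $w_0$ is fixed, with $|w_0|\le\sqrt{2n}$. The vectors $w_1,\ldots,w_s$ are independent standard Gaussians, and
\[
 (v_j,v_j')=w_{j-1}-w_j,\qquad(e,e')=w_s.
\]

\paragraph{Step 2: the likelihood has small curvature.}
Let $S_j$ be the sum of the outer products of the $K$ observations in part $j$ of $Y$. Their covariance is at most $I$, so (F3) gives $\max_j\|S_j\|\le CK$ except with probability $2se^{-K}$. Fix such a $Y$. As a function of the covariance, the log-likelihood of part $j$ is, up to a constant,
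\[
 -\tfrac K2\log\det\Sigma-\tfrac12\tr(\Sigma^{-1}S_j).
\]
On $I/2\preceq\Sigma\preceq I$, its first and second derivatives in a direction $E$ are bounded by $CK\|E\|_*$ and $CK\|E\|_*^2$.

For $u=(a,a')\in\R^{2n}$, let $U_j^\circ(u)$ be this log-likelihood at $[\Gamma_j-\frac\gamma K(aa^\top+a'a'^\top)]$, normalized so that $U_j^\circ(0)=0$. On $|u|\le5\sqrt n$ the bracket has no effect. Along a unit direction, the first two derivatives of the covariance have nuclear norms at most $2\gamma|u|/K$ and $2\gamma/K$. Since $K\ge n$, we obtain $\|\nabla^2U_j^\circ\|\le C\gamma$ on this ball. As $\nabla U_j^\circ(0)=0$, we also have $|\nabla U_j^\circ|\le C\gamma\sqrt n$ and $|U_j^\circ|\le C\gamma n$ there.

Let $\chi$ be a fixed smooth cutoff equal to one on $[0,4]$ and zero on $[5,\infty)$. Put $U_j(u)=\chi(|u|/\sqrt n)U_j^\circ(u)$. On all of $\R^{2n}$,
\[
 \|\nabla^2U_j\|\le C\gamma\le1/8,\qquad|U_j|\le C\gamma n.
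\]
Each $U_j$ is invariant under exchanging $a$ and $a'$.

\paragraph{Step 3: the posterior is almost symmetric.}
Let $\pi_{w_0}$ be the law in Lemma~\ref{lem:contract} for these functions, and let $\cE=\{\max_j|w_j|\le2\sqrt n\}$. Conditionally on $\cE$, the posterior of $(w_1,\ldots,w_s)$ given $Y$ coincides with $\pi_{w_0}$.

The prior probability of $\cE^c$ is at most $e^{-cn}$, and this is also the mean over $Y$ of its posterior probability. The density of $\pi_{w_0}$ with respect to the prior is at most $e^{Cs\gamma n}=e^{o(n)}$, so $\pi_{w_0}(\cE^c)\le e^{-cn/2}$. Thus the posterior is exponentially close to $\pi_{w_0}$, on average over $Y$.

By Lemma~\ref{lem:contract}, the laws of $w_s$ under $\pi_{w_0}$ and $\pi_0$ are within $4^{-s}\sqrt{2n}\le n^{-10}$ in total variation. Under $\pi_0$, the two halves of $w_s$ have the same law by symmetry. The conditional laws of $e$ and $e'$ given $(x,x',Y)$ are therefore within $O(n^{-10})$ on average. Adding the error from Step~1 proves the lemma.
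\end{proof}

\section{Proof of the lower bound}
\label{app:tv}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
Consider \emph{enlarged data} consisting of $s$ draws from every cluster law and $K$ draws from every background law, with their sources disclosed. From these one can simulate $K$ samples of $P_0$ or $P_1$ by choosing mixture components and rounding. The simulation fails only if some cluster is chosen more than $s$ times, which has probability at most $K/s!=o(1)$. It therefore suffices to compare the enlarged data.

The \emph{transcript} of a cluster records $\zeta_1,\ldots,\zeta_{2s}$ and the type of each draw. A type is one of the following: a light label, a heavy index with a sign, the coefficient vector of a filler, or the origin. The transcript also records which light draws use the same list entry. Under $Q_0$ there are no such repeats.

Transcripts are independent across clusters and independent of the chains. Given the transcripts, both ensembles generate the data by the same rule. One draws the chains, then the heavy atoms and one atom for each distinct light entry, and then the backgrounds. Let $\nu$ be the law of one transcript under $Q_0$.

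\paragraph{Step 1: conversion of a repeat.}
We map each transcript under $Q_1$ to a transcript without light repeats, or to a failure symbol $\bot$. A transcript without repeats is left unchanged. One with two or more repeated pairs is sent to $\bot$; this has probability at most $s^4/L^2$.

Suppose there is exactly one repeated pair, with label $\xi$. Call a shared chain \emph{used} if it appears in some $\zeta_i$, in the label of another light draw, or in an observed filler. At most $2s(s-1)+s(s-2)\le r/2$ shared chains are used. The label $\xi$ is independent of the rest of the transcript. So, except with conditional probability $2^{-s}$, there is an unused $t$ with $\xi_t\ne0$. Take the first such $t$, and output $\bot$ if there is none.

Each of the other $s-2$ draws involves at most two heavy indices, through an atom, a private link or a closing vector. Let $i$ be the first of the $2s$ indices involved in none of these draws. Let $\zeta$ be $\xi$ with entry $t$ set to zero. The conversion replaces $\zeta_i$ by $\zeta$ and changes both repeated draws to the heavy type $+x^i$.

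Let $\nu'$ be the law of the converted transcript. Since $2^{-s}\le1/L$,
\begin{equation}
 \nu'(\bot)\le s^4/L^2+2^{-s}s^2/L\le2s^4/L^2.
 \label{eq:failure}
\end{equation}

\paragraph{Step 2: a conversion barely changes the data.}
Fix all transcripts, and convert one cluster that has a single repeat and does not fail. Condition on all chains except $v^t$ and $\bar v^i$ in this cluster. Condition also on all atoms except $x^i$ and the repeated light atom. By the choice of $t$ and $i$, the conditioned variables have the same law before and after the conversion, and they are independent of the two excluded chains. They determine every cluster observation other than the repeated pair, and every closing vector other than $e^i$.

Put $h=c_\zeta$ and $h'=c_{\zeta_i}$, using the old label $\zeta_i$. Let $\Gamma_j=I-\frac\gamma K\sum v_jv_j^\top$, where the sum is over the conditioned chains. By the bound on $\Pp(\cG^c)$, these satisfy the hypotheses of Lemma~\ref{lem:swap} except with probability $n^{-10}$.

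Before the conversion, take $v=\xi_tv^t$ and $v'=\bar v^i$. The sign $\xi_t$ affects neither the law of the chain nor the background covariances. The repeated point is $x$, the first $s$ background samples are $\theta Y$, and $e^i=e'$.

After the conversion, take $v=\bar v^i$ and $v'=v^t$, and draw $x'$ as an auxiliary variable. The repeated point is again $x$ and the first $s$ background samples are again $\theta Y$, but now $e^i=e$.

In both cases the last background sample is generated from $e^i$ by the same kernel. Lemma~\ref{lem:swap} shows that the law of the data changes by at most $2n^{-8}$. This bound is uniform in the transcripts of the other clusters, so we may convert the clusters one at a time. The total cost is at most $2Kn^{-8}+K\nu'(\bot)=o(1)$.

\paragraph{Step 3: comparison of transcript laws.}
Fix a transcript $\mathsf t\ne\bot$. The contribution to $\nu'(\mathsf t)$ from the case of no repeats lies between $(1-s^2/L)\nu(\mathsf t)$ and $\nu(\mathsf t)$.

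Any other preimage is specified by two positions at which $\mathsf t$ shows $+x^i$, an old value of $\zeta_i$, and a label $\xi$ that extends the new value $\zeta$ by one nonzero entry. The two draws are a light repeat with label $\xi$ with probability at most $\Xi_s(\xi)/(16L)$. Summing over the extensions gives
\[
 \sum_\xi\Xi_s(\xi)=\frac{2(r-s+1)}{2^s\binom rs}=s\,\Xi_{s-1}(\zeta).
\]
In $\nu(\mathsf t)$, the label $\zeta$ and these two draws contribute the factor $\Xi_{s-1}(\zeta)\omega^2$.

The probabilities of the other draws depend on the heavy labels only through the masses of the fillers and the origin. Changing $\zeta_i$ changes their product by a factor at most $\{(1+1/s)/(1-1/s)\}^s\le e^3$. Now sum over the old label, whose probabilities add to one, and over the two positions. Conversions contribute at most
\[
 \binom s2\frac{e^3s}{16L\omega^2}\,\nu(\mathsf t)\le\frac{s^3\sigma^8}{L}\,\nu(\mathsf t).
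\]
Hence $|\nu'(\mathsf t)-\nu(\mathsf t)|\le(s^3\sigma^8/L)\nu(\mathsf t)$. With \eqref{eq:failure}, this bounds the squared Hellinger distance:
\[
 \sum_{\mathsf t}\big(\sqrt{\nu'(\mathsf t)}-\sqrt{\nu(\mathsf t)}\big)^2\le\frac{2s^6\sigma^{16}}{L^2},
\]
where the sum includes $\bot$. Squared Hellinger distance is subadditive over independent components. By \eqref{eq:lower-par}, $Ks^6\sigma^{16}/L^2=O(s^6\sigma^{-2})=o(1)$. Thus $\nu'^{\otimes K}$ and $\nu^{\otimes K}$ are within $o(1)$ in total variation, and so are the data generated from them. Combining this with Step~2 proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\min\{s,\lfloor(c_0/\delta)^{2/3}\rfloor\}$. For small $\delta_0$ and large $n_0$ we have $D\ge1000$, and $c_0D^{-3/2}\ge\delta$. Suppose a $\delta$-test uses at most $K$ samples.

By Proposition~\ref{prop:sep}, with probability $1-o(1)$ the law $P_0^{\otimes K}$ is within $Kn^{-10}=o(1)$ of the law of $K$ samples from a three-wise uniform distribution. The test therefore accepts the first ensemble with probability at least $2/3-o(1)$. It accepts the second with probability at most $1/3+o(1)$. This contradicts Proposition~\ref{prop:tv}.

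It follows that $\sN(n,\delta)\ge n^{4/3-240/D}s^{-60}$. If $D<s$, then $240/D\le C\delta^{2/3}$. If $D=s$, then $n^{240/D}\le2^{24}$. In both cases the stated bound follows.
\end{proof}

\end{document}
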